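# When first impressions decide: random serial dictatorship with imperfect peer graders

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Serial Dictatorship (RSD) is an aggregation rule for ordinal peer grading. It visits the graders in random order and copies every reported pairwise relation that creates no cycle. Its definition leaves open the order in which the relations of one grader are copied. We show that this choice, irrelevant under perfect grading, can be decisive under imperfect grading.

We consider $n$ papers dealt at random into bundles of size $k\le n^{1/4}$. Suppose that graders perceive ranks with independent uniform errors of size at most $wn$, where $w$ exceeds a constant multiple of $1/k$. If relations are copied by a double loop over the reported ranking, the expected fraction of misordered pairs is $\Omega(\min\{1,kw^2\})$ and $\mathcal O(kw^2\log^5 n)$. When $w\sqrt k\to\infty$, the output approaches the order in which the papers were first seen, or its reverse, so half of the pairs are wrong. The same collapse occurs as $k\to\infty$ for Mallows graders with qualities uniform in $[1/2,1]$. If the double loop instead runs over the papers in order of first appearance, the fraction is $\mathcal O(w\log^2k)$, even for adversarial errors of size at most $wn$. Against such errors, no rule can guarantee $o(w)$.

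## 1 Introduction

In ordinal peer grading, each student of a large course ranks a small bundle of papers written by other students, and an aggregation rule merges the reports into one ranking [12]. Caragiannis, Krimpas, and Voudouris [6] studied how much of an underlying true ranking can be recovered when each bundle has $k$ papers and each paper lies in $k$ bundles. They proved that, with perfect graders and suitable bundles, Borda misorders an $\mathcal O(1/k)$ fraction of the pairs.

They also introduced a second rule, Random Serial Dictatorship (RSD), which takes the reports in random order and copies every pairwise relation that is consistent with those copied before. In their experiments with random bundles and perfect graders, RSD beats Borda once $k\ge5$. With noisy graders it falls behind, although its accuracy still improves with $k$. Their later work [7] sets RSD aside, partly because of its performance under noise. We know of no proved bounds on the error of RSD with imperfect graders.

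An attempt to prove one meets a gap in the definition. Two relations in a report may each be consistent with the past and yet close a cycle together. So the relations of a report must be copied one at a time, and no order is prescribed. Does this order matter? It only resolves conflicts inside one bundle, so one might expect it to affect only constants. We show that it can make the difference between a nearly optimal ranking and a random one.

Greedy copying subject to acyclicity is familiar in social choice from Tideman's ranked pairs [13]. The accumulation of errors through transitivity is familiar in sorting. Alonso et al. [2] count the inversions left by Quicksort under random comparison errors. Ajtai et al. [1] allow arbitrary errors between items of similar value and design algorithms that keep these errors from accumulating; we use their error model in our upper bounds. Work on noisy sorting [5, 11] seeks the best estimate of a ranking from independently corrupted comparisons. These results do not apply to RSD, which does not choose its comparisons and receives them in transitive batches. The size of the batches drives the effect that we find.

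We compare two copying orders on random bundles, with $n\ge k^4$. A *sweep* is the direct implementation: a double loop over the positions of the reported ranking. The *seniority order* is a double loop over the papers of the bundle, listed by the time at which RSD first saw them. We measure imprecision by a number $w\ge1/k$: graders confuse papers whose true ranks differ by at most $wn$.

In Section 3, we consider independent graders who are no worse than random and who confuse each such pair with probability at least $1/3$. For $w\ge C/k$, with $C$ a constant, a sweep has expected error $\Omega(\min\{1,kw^2\})$. Thus the lower bound *grows* with the bundle size. The reason is that, among papers within about $kw^2n$ ranks of each other, a sweep ranks by time of first appearance. Once $w\sqrt k\to\infty$, this applies to the whole class and the expected error tends to $1/2$. The same happens as $k\to\infty$ at the highest noise level used in [6]. It also happens when an $e^{-o(\sqrt k)}$ fraction of the graders, numbering at least $k^2$, answer at random and all others are perfect.

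In Section 4, we consider graders who confuse *only* such pairs, possibly adversarially. A sweep then has error $\mathcal O(kw^2\log^5n)$, so the rate $kw^2$ is correct up to a factor polylogarithmic in $n$. The seniority order has expected error $\mathcal O(w\log^2k)$, independently of $n$. This is within a factor $\mathcal O(\log^2k)$ of the best guarantee that any aggregation rule can give. Section 5 discusses limitations and open problems.

## 2 Problem statement, terminology and notation

We name the papers $1,\dots,n$ from worst to best in the ground truth, and call $x_u=u/n$ the *value* of paper $u$. Aggregation rules do not see these names. The *error* of a ranking is the fraction of the $\binom n2$ pairs that it orders wrongly.

The bundle graph is drawn from the configuration model [4]. Each of the $n$ graders has $k$ *cells*, each paper has $k$ copies, and the *deal* is a uniformly random bijection from copies to cells. The bundle of a grader is the set of papers in her cells, and her *report* is a ranking of this set. We assume throughout that $k\ge2$ and $n\ge k^4$.

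The deal may give a grader two copies of one paper, or her own paper. For fixed $k$, the probability that neither ever happens is bounded away from zero as $n\to\infty$. So statements whose probability tends to $1$ in that limit remain true when such deals are forbidden.

Let $B_1,\dots,B_n$ be the bundles in the uniformly random order in which RSD visits them. A paper is *born* in the first bundle that contains it. The *arrival order* ranks the papers by their first cell, earliest on top, where cells are numbered bundle by bundle. It is a uniformly random ranking, so its expected error is $1/2$.

If a report has $a$ above $b$, we say that $a$ *beats* $b$ and that $b$ *loses to* $a$. The relation $a\succ b$ is then a *win* of $a$ and a *loss* of $b$. RSD considers the relations of each report one at a time, in some *copying order*. A relation is *rejected* if it would close a cycle with the relations accepted so far, and *accepted* otherwise. The output is a ranking that extends the accepted relations. In [6] it is chosen by a random completion phase; our results hold for every choice.

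A copying order is a *top-down sweep* if, within each report, all losses of any paper are considered before any of its wins. It is a *bottom-up sweep* if wins precede losses. Two nested loops over the positions $i<j$ of a report give a top-down sweep if the outer index increases, and a bottom-up sweep if it decreases. This holds whether the outer index is $i$ or $j$. Reversing all rankings exchanges the two kinds, so we analyze only top-down sweeps.

In the *seniority order*, the papers of a bundle are listed as $c_1,c_2,\dots$ in arrival order. For $j=2,3,\dots$, and for $i=1,\dots,j-1$ in turn, the reported relation between $c_i$ and $c_j$ is considered.

**Definition 1.** Let $0<w\le1$. A grader is

- *$w$-accurate* if she correctly orders all pairs whose values differ by more than $w$;
- *$w$-fallible* if, in every bundle, each pair whose values differ by at most $w$ is misordered with probability at least $1/3$;
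- *monotone* if, in every bundle, the probability of a report does not decrease when two papers that it misorders exchange positions.

Graders are *independent* if, given the deal and the order of the graders, their reports are independent and each has a distribution that depends only on the grader and her bundle.

Monotonicity is the precise meaning of "no worse than random". We have three examples in mind.

1. A *blurred* grader adds independent noise, uniform in $[0,w]$, to each value and then sorts. She is $w$-accurate. She misorders a pair at distance $z\le w$ with probability $(1-z/w)^2/2$, so she is $(w/6)$-fallible. She is monotone, because exchanging the perceived values of a misordered pair gives an outcome of equal density.

2. A *careless* grader reports a uniformly random ranking. She is monotone and $1$-fallible. A perfect grader is also monotone.

3. A *Mallows* grader [10] of quality $q\ge1/2$ reports a ranking with $i$ inversions with probability proportional to $\varphi^i$, where $\varphi=(1-q)/q$. Exchanging a misordered pair removes between $1$ and $2k$ inversions, so she is monotone. If $q\le\frac12+\frac1{16k}$, then $\varphi^{2k}\ge(1-\frac1{4k})^{2k}\ge\frac12$, and she is $1$-fallible. In [6], *noise level* $\nu$ means that qualities are independent and uniform in $[1-\nu,1]$, and that they determine the ground truth.

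The next lemma is the only property of sweeps that we use.

**Lemma 2.** *Consider a top-down sweep of a report $a_1\succ a_2\succ\cdots$, and let $P$ be the strict partial order generated by the relations accepted from earlier reports. If $a_i\succ a_j$ is rejected, then $a_j$ is above $a_l$ in $P$ for some $l\le i$. In particular, all losses of a paper in the bundle where it is born are accepted.*

*Proof.* We use induction along the copying order. At the time of the rejection, there is a path of accepted relations from $a_j$ down to $a_i$. If it uses no relation of the current report, take $l=i$.

Otherwise, let $a_h\succ a_{h'}$ be the first relation of the current report on the path. No win of $a_j$ has been considered yet, so $h\ne j$ and $a_j$ is above $a_h$ in $P$. If $h\le i$, we are done. If $h>i$, then $a_i\succ a_h$ is a loss of $a_h$ and has already been considered. It was rejected, since there is an accepted path from $a_h$ to $a_i$. By induction, $a_h$ is above some $a_l$ with $l\le i$ in $P$, and hence so is $a_j$.

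The last assertion holds because a newborn paper takes part in no relation of $P$. ∎

We use two standard tail bounds [3, 9]. The Chernoff bound says that a binomial or hypergeometric variable with mean at least $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. The Azuma–Hoeffding inequality says that a martingale with $T$ steps of size at most $2$ moves by at least $a$ in a given direction with probability at most $e^{-a^2/(8T)}$.

## 3 Analysis of RSD with fallible graders

Our main result describes the output of a sweep on a band of papers of similar value.

**Theorem 3.** *For every $\varepsilon>0$ there is a constant $K$ with the following property. Suppose that the graders are independent and monotone, and that at least $m\ge k^2$ of them are $w$-fallible. Put $\lambda=\ln(2n/m)$. Let $J$ be a set of $\Delta n$ papers that are consecutive in the ground truth, where*
$$\frac{K\lambda^2}{k}\le\Delta\le\frac{kw^2}{K\lambda^2}.$$
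*With probability at least $1-K\exp(-m^{1/4}/K)$, the output of RSD with a top-down sweep disagrees with the arrival order on at most $\varepsilon|J|^2$ pairs of papers in $J$.*

For a bottom-up sweep, the arrival order is replaced by its reverse.

**Corollary 4.** *Suppose that the graders are independent and monotone and that RSD uses a sweep.*

1. *There is a constant $C$ such that, if all graders are $w$-fallible and $w\ge C/k$, the expected error is $\Omega(\min\{1,kw^2\})$.*
2. *If at least $m\ge k^2$ graders are $w$-fallible and $w\sqrt k/\ln(2n/m)\to\infty$, the expected error tends to $1/2$.*
3. *For Mallows graders at noise level $50\%$, the expected error tends to $1/2$ as $k\to\infty$.*

*Proof.* For the first part, take $m=n$, $\varepsilon=1/10$, and the largest admissible $\Delta$. If $C$ is large, this $\Delta$ exists and is $\Theta(\min\{1,kw^2\})$. In expectation, the arrival order misorders half of the pairs in a band $J$, so RSD misorders at least $|J|^2/10$ of them. Sum over $\lfloor1/\Delta\rfloor$ disjoint bands.

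In the second part, $\Delta=1$ is eventually admissible for every fixed $\varepsilon$, and $m\to\infty$.

In the third part, each quality is at most $\frac12+\frac1{16k}$ with probability $1/(8k)$. So, with probability tending to $1$, at least $n/(16k)\ge k^2$ graders are $1$-fallible. Condition on the qualities and apply the second part. ∎

Here is the intuition behind Theorem 3. By Lemma 2, a paper stays below every paper that beats it at its birth. Chains of such relations run forward in time and usually downward in value. They multiply quickly, since one appearance of a paper puts it above many newborn papers. Measure time so that each paper is seen about once per unit. In time of order $1/(kw)$, the chains can multiply while losing less than $w/2$ in value, after which a grading mistake lifts some of them by $w$. Over one unit of time, they climb by about $kw^2$. So early papers end up above later papers that are better by this much.

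The proof follows such chains through *slots*, which are blocks of $N$ consecutive bundles. We first study one slot, given its graders and the set of copies dealt to it. A paper is *single* in a slot if it has exactly one copy there. A set $X$ is *better* than a set $Y$ if every paper of $X$ is better than every paper of $Y$.

**Lemma 5.** *For every $p\in(0,1)$ there are numbers $\beta(p)\in(0,1]$ and $D(p,r)$, for $r=1,2,\dots$, with the following property. Let $k\ge16$ and let the graders be independent and monotone. Let $X$ and $Y$ be sets of papers that are single in a slot, with $X$ better than $Y$, $1\le|X|\le\beta(p)N$, and $|Y|\ge D(p,r)N$. With probability at least $1-p^{|X|}$, at least $|X|/4$ bundles of the slot contain a paper of $X$ that beats at least $r$ papers of $Y$. The same holds with "worse" and "loses to" in place of "better" and "beats".*

*Proof.* Write $x=|X|$, $\beta=\beta(p)$, and $D=D(p,r)$. Place the papers of $X$ into the cells one at a time. Each lands in an already occupied bundle with conditional probability at most $x/N\le\beta$. So $X$ occupies at least $x/2$ bundles, except with probability $2^x\beta^{x/2}$.

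Next place $Y$. A fixed set of $j=\lceil x/8\rceil$ occupied bundles has at least $jk-x\ge jk/2$ free cells, so it receives at least $jD/2$ papers of $Y$ in expectation. It receives fewer than $jD/4$ with probability at most $e^{-xD/128}$. Hence, except with probability $2^xe^{-xD/128}$, fewer than $x/8$ occupied bundles receive fewer than $D/4$ papers of $Y$.

Place the remaining copies, and choose a paper $u\in X$ in each of the other occupied bundles. Restrict its report to $u$ and the papers of $Y$. By monotonicity, exchanging $u$ with its predecessor in this restricted ranking does not decrease the probability of the report. So the probability that $u$ is in position $i$ is non-increasing in $i$. Therefore $u$ beats fewer than $r$ papers of $Y$ with probability at most $4r/D$. The probability that this happens in $x/8$ or more bundles is at most $2^x(4r/D)^{x/8}$.

Choose $\beta$ and $D$ so that each of the three failure probabilities is at most $(p/3)^x$. Outside these events, at least $x/2-x/8-x/8$ bundles have the required property. The second version is symmetric. ∎

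We now fix the parameters for Theorem 3. We may assume that $\varepsilon\le1/10$. The constants
$$p=\varepsilon e^{-4},\quad \beta=\beta(p),\quad d=\max\{4,D(p,1)\},\quad r=\lceil8d/\beta\rceil,\quad D=\max\{d,D(p,r)\},\quad Q=\left\lceil\tfrac2\varepsilon\ln\tfrac1\varepsilon\right\rceil$$
depend only on $\varepsilon$. So do all hidden constants in the rest of this section. With $\delta=m/n$, put
$$\ell=\left\lceil\log_2\frac{800d}{\beta\delta}\right\rceil,\quad R=\left\lceil\frac4\varepsilon+\frac{3\Delta}w\right\rceil,\quad M=R\ell,\quad N=\left\lfloor\frac{\varepsilon n}{2Mk}\right\rfloor,\quad \zeta=\left\lfloor\frac{\beta\delta N}{400}\right\rfloor.$$
Since $\ell=\mathcal O(\lambda)$, the two bounds on $\Delta$ give
$$M^2=\mathcal O(\lambda^2+\lambda^2\Delta^2/w^2)=\mathcal O(k\Delta/K).\tag{1}$$
We take $K$ sufficiently large. Then $k\Delta$ is large, and hence so are $k$ and $m$. Also $M\le\sqrt k$, which gives $N=\Omega(n/k^{3/2})$ and $\zeta=\Omega(m/k^{3/2})=\Omega(m^{1/4})$. In particular, rounding down loses at most a factor of $2$ in $N$, $\beta N$, and $\zeta$. It follows that $2^\ell\zeta\ge dN$.

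Cut $J$ into *strips* $I_1,\dots,I_M$ of consecutive papers, from worst to best, with sizes differing by at most one. Values in any $2\ell+1$ consecutive strips differ by at most $3\ell\Delta/M\le w$.

Group the first bundles into $S=2MQ$ slots, and group the slots into $Q$ *windows* of $2M$ slots each. The slots contain at most $Q\varepsilon n$ cells in total. For slots $i<j$, let $\Lambda(i,j,a)$ be the set of papers of $I_a$ that are born in slot $i$ and are single in both slot $i$ and slot $j$.

The *coarse data* consist of the order of the graders and the set of copies dealt to each slot. They determine the sets $\Lambda(i,j,a)$. Given the coarse data, the arrangement in each slot is uniformly random, and the arrangements and reports of different slots are independent.

**Lemma 6.** *With probability $1-\mathcal O(M^3)\exp(-\Omega(m^{1/4}))$, the coarse data satisfy all of the following.*

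1. *Every set $\Lambda(i,j,a)$ has at least $DN$ papers.*
2. *At most $2\varepsilon|J|$ papers of $J$ are born in any one window.*
3. *All but at most $3\varepsilon|J|$ papers of $J$ are born in some slot and are single in it.*
4. *Every slot has at least $200\zeta$ graders who are $w$-fallible.*

*Proof.* Let $h=Nk/n$, so that $\varepsilon/(4M)\le h\le\varepsilon/(2M)$. A paper has one copy in slot $i$, one in slot $j$, and no other copy in any slot with probability at least
$$k(k-1)(N/n)^2(1-2Q\varepsilon/k)^{k-2}=\Omega(h^2).$$
By (1), the expected size of $\Lambda(i,j,a)$ is therefore
$$\Omega(\Delta nh^2/M)=\Omega(Nk\Delta/M^2)=\Omega(KN),$$
which is at least $(D+1)N$.

A paper is born in a given window with probability at most $2Mh\le\varepsilon$. It misses all slots with probability at most $e^{-Sh}\le\varepsilon$. It has two copies in a common slot with probability at most $Sh^2/2\le Q\varepsilon^2/(4M)\le\varepsilon$.

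Since $N\le\varepsilon|J|$, the first three properties can fail only if one of $\mathcal O(M^3)$ counts deviates from its mean by at least $N$. Expose the cells of the slots one at a time. Exchanging the contents of two cells affects at most two papers, so the Doob martingale of each count has steps of size at most $2$. The probability of such a deviation is at most $\exp(-N^2/(8Q\varepsilon n))=\exp(-\Omega(n/k^3))$, and $n/k^3\ge m^{1/4}$.

The number of fallible graders in a slot is hypergeometric with mean at least $\delta N\ge400\zeta$. The last property follows from the Chernoff bound. ∎

From now on we condition on coarse data with these properties. The next lemma provides the three moves from which we build chains.

**Lemma 7.** *Let $X$ and $Y$ be fixed sets of papers that are single in a slot. Each of the following statements about the reports of this slot holds with probability at least $1-e^{-3\zeta}$.*

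- **Growth.** *If $X$ is better than $Y$, $|X|\ge\zeta$, and $|Y|\ge DN$, then at least $\min\{2|X|,dN\}$ papers of $Y$ lose to a paper of $X$.*
- **Covering.** *If $X$ is better than $Y$ and $|X|\ge dN$, then all but at most $\varepsilon|Y|+\zeta$ papers of $Y$ lose to a paper of $X$.*
- **Ascent.** *If $X$ is worse than $Y$, values in $X\cup Y$ differ by at most $w$, and $|X|,|Y|\ge dN$, then at least $\zeta$ papers of $Y$ lose to a paper of $X$.*

*Growth and covering also hold in mirrored form, with "worse" and "beat" in place of "better" and "lose to".*

*Proof.* For growth, apply Lemma 5 to a subset of $X$ of size $x=\min\{|X|,\lfloor\beta N\rfloor\}\ge\zeta$. Except with probability $p^\zeta$, we obtain at least $rx/4\ge\min\{2|X|,dN\}$ papers of $Y$.

For covering, let $U$ be the number of papers of $Y$ that lose to no paper of $X$. Apply the second version of Lemma 5, with $r=1$, to a $\zeta$-subset of $Y$ and the set $X$. The subset consists only of such papers with probability at most $p^\zeta$. Thus $\mathbb E\binom U\zeta\le(ep|Y|/\zeta)^\zeta$. If $U>\varepsilon|Y|+\zeta$, then $\binom U\zeta\ge(\varepsilon|Y|/\zeta)^\zeta$. By Markov's inequality, this has probability at most $(ep/\varepsilon)^\zeta=e^{-3\zeta}$.

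For ascent, fix $200\zeta$ bundles with fallible graders. A given set of $50\zeta$ of them misses $X$ with probability at most $(1-d/k)^{50\zeta k}\le e^{-200\zeta}$, and the same is true for $Y$. So at least $100\zeta$ of them meet both sets, except with probability $2(2/e)^{200\zeta}$. Choose a pair from $X\times Y$ in each of these bundles. The pairs are misordered independently, each with probability at least $1/3$. Fewer than $\zeta$ of them are misordered with probability at most $e^{-4\zeta}$. The two failure probabilities sum to at most $e^{-3\zeta}$.

The mirrored forms have symmetric proofs. ∎

*Proof of Theorem 3.* Let $Y_i$ be the set of papers in the strips $I_{3\ell+2},\dots,I_{M-\ell-2}$ that are born in slot $i$ and are single there. The omitted strips contain at most $2\varepsilon|J|$ papers. So the sets $Y_i$ contain all but at most $5\varepsilon|J|$ papers of $J$.

Fix a window, with slots $b+1,\dots,b+2M$. Using only the coarse data, choose a set $Z\subseteq\Lambda(b+\ell+1,b+\ell+2,2\ell)$ of $2\zeta$ papers. For a fixed subset $Z'\subset Z$ of size $\zeta$, we show that the following hold except with probability $3Se^{-3\zeta}$.

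**(A)** For each slot $i$ before the window, all but at most $\varepsilon|Y_i|+\zeta$ papers of $Y_i$ are above some paper of $Z'$ in the output.

**(B)** For each slot $j$ after the window, all but at most $\varepsilon|Y_j|+\zeta$ papers of $Y_j$ are below some paper of $Z'$ in the output.

We apply Lemma 7 repeatedly. The first set $X$ is $Z'$, and the papers obtained in one move form the set $X$ of the next. In every move, $X$ and $Y$ are determined by the coarse data and by slots other than the current one, so the lemma applies. In every relation that we use, the loser is born in the current slot and is single there. Hence the relation is accepted, by Lemma 2.

For (A), we move backward in time. Given $X\subseteq\Lambda(t,t+1,a)$, apply mirrored growth in slot $t$ with $Y=\Lambda(t-1,t,a+1)$. Since $2^\ell\zeta\ge dN$, after $\ell$ moves we have at least $dN$ papers of $\Lambda(b+1,b+2,3\ell)$. For each slot $i\le b$, apply mirrored growth in slot $b+1$ with $Y=\Lambda(i,b+1,3\ell+1)$. Then apply mirrored covering in slot $i$ with $Y=Y_i$. This proves (A).

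For (B), we move forward in time. Given $X\subseteq\Lambda(t-1,t,a)$, a growth move in slot $t$ uses $Y=\Lambda(t,t+1,a-1)$. An ascent in slot $t$ uses $Y=\Lambda(t,t+1,a+2\ell)$. A *round* consists of $\ell$ growth moves followed by one ascent. It turns $\zeta$ papers of $I_a$ first into $dN$ papers of $I_{a-\ell}$, and then into $\zeta$ papers of $I_{a+\ell}$.

Starting from $Z'\subseteq I_{2\ell}$, we reach $I_M$ after $R-2$ rounds. Another $\ell$ growth moves give $dN$ papers of $\Lambda(f-1,f,M-\ell)$, where the slot $f=b+R(\ell+1)$ is still in the window. For each slot $j$ after the window, apply growth in slot $f$ with $Y=\Lambda(f,j,M-\ell-1)$. Then apply covering in slot $j$ with $Y=Y_j$. This proves (B). We have used at most $3S$ moves in total.

There are $Q$ windows and at most $4^\zeta$ choices of $Z'$ in each. Except with probability $3QSe^{-\zeta}$, statements (A) and (B) hold for all of them at once. We may therefore choose $Z'$ after seeing the output. Apply (A) to the $\zeta$ papers of $Z$ that are highest in the output, and (B) to the $\zeta$ lowest. We conclude that, whenever a window lies between slots $i<j$, all but $\varepsilon|Y_i|+\zeta$ papers of $Y_i$ are above all but $\varepsilon|Y_j|+\zeta$ papers of $Y_j$.

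It remains to count disagreements with the arrival order. At most $5\varepsilon|J|^2$ pairs involve a paper outside the sets $Y_i$. At most $4\varepsilon|J|^2$ pairs are born in the same window or in consecutive windows. Among the other pairs, the number of disagreements is at most
$$\sum_i(\varepsilon|Y_i|+\zeta)\,|J|\le2\varepsilon|J|^2,$$
because $S\zeta\le SN\le Q\varepsilon n/k\le\varepsilon|J|$. The total is at most $11\varepsilon|J|^2$.

Since $M\le m^{1/4}$, the total failure probability is at most $K\exp(-m^{1/4}/K)$ for large $K$. Replacing $\varepsilon$ by $\varepsilon/11$ completes the proof. ∎

## 4 Analysis of RSD with accurate graders

In this section, all graders are $w$-accurate, where $1/k\le w\le1$. We make no other assumption about the reports. They may be chosen by an adversary who knows the deal and the order of the graders.

**Theorem 8.** *There is a constant $C$ such that, with probability $1-\mathcal O(1/n)$, the bundles have the following property. For all $w$-accurate reports, RSD with a sweep correctly orders every two papers whose values differ by more than $Ckw^2\ln^5n$.*

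For blurred graders with $kw$ at least a large constant, the expected error of a sweep therefore lies between $\Omega(\min\{1,kw^2\})$ and $\mathcal O(kw^2\log^5n)$. The seniority order avoids this amplification.

**Theorem 9.** *With $w$-accurate graders and $w\ge1/k$, the expected error of RSD with the seniority order is $\mathcal O(w\log^2k)$.*

No aggregation rule can guarantee error $o(w)$. Indeed, cut the ground truth into blocks of $\lfloor wn\rfloor$ papers and reverse each block. Graders who follow the resulting ranking are $w$-accurate whichever of the two rankings is true. The rankings differ on an $\Omega(w)$ fraction of the pairs, so every rule has expected error $\Omega(w)$ for one of them.

Both theorems rest on the fact that the first few bundles sort their papers well under any copying order. These papers then serve as reference points for the others.

We fix new parameters for this section. Let $L=\ln n$ for Theorem 8 and $L=\ln k$ for Theorem 9. We may assume that $wL^2$ is below a small absolute constant, since the theorems are otherwise trivial. In particular, $k$ is large. With $A=2\cdot10^5$, put
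$$t_0=\left\lfloor\frac n{100k^2w}\right\rfloor,\qquad \omega=\left\lfloor\frac1{ALw}\right\rfloor^{-1},\qquad \ell=\lceil30L\rceil,\qquad \Gamma=(4\ell+2)\omega.$$
Then $t_0\ge n/(200k^2w)$, $ALw\le\omega\le2ALw$, and $\Gamma=\mathcal O(wL^2)$.

We call $B_1,\dots,B_{t_0}$ the *core bundles*, and their members the *core papers*. The $j$-th *strip* now consists of the papers with values in $((j-1)\omega,j\omega]$. There are at most $k\le e^L$ strips.

A *trail* of length $g$ along $t_1,\dots,t_g$, where consecutive indices differ, is a sequence of distinct papers $u_0,\dots,u_g$ such that
$$u_{j-1},u_j\in B_{t_j}\quad\text{and}\quad x_{u_j}\ge x_{u_{j-1}}-w\qquad(j=1,\dots,g).$$
Its *rise* is $x_{u_g}-x_{u_0}$. Trails do not depend on the reports, and the displayed inequality holds whenever $u_j$ beats $u_{j-1}$. We count trails by a first-moment calculation like the classical one for increasing subsequences [8].

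**Lemma 10.** *For fixed $t_1,\dots,t_g$ and $T>0$, the expected number of trails along them with rise at most $T-2gw$ is at most $n\left(\frac{4ek^2T}{ng}\right)^g$.*

*Proof.* The numbers $u_j-u_{j-1}+\lfloor wn\rfloor+1$ are positive integers with sum at most $nT$. So there are at most $n(enT/g)^g$ candidate sequences. Each requires $2g\le2n$ distinct incidences between papers and bundles. Choosing a copy and a cell for each incidence shows that they all hold with probability at most $(k^2/(nk-2g))^{2g}\le(2k/n)^{2g}$. ∎

**Lemma 11.** *Fix a strip $I$ and disjoint sets $\mathcal Y,\mathcal Y'$ of bundle indices, with $1\le y=|\mathcal Y|\le t_0$ and $|\mathcal Y'|\ge t_0/4$. The probability that no paper of $I$ lies both in a bundle of $\mathcal Y$ and in a bundle of $\mathcal Y'$ is at most $2e^{-30Ly}$.*

*Proof.* Expose the $yk\le n/100$ cells of $\mathcal Y$. Until $yk\omega/4$ distinct papers of $I$ have been found, each cell gives a new one with probability at least $\omega/2$. So this many are found, except with probability $e^{-yk\omega/16}$.

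These papers have at least $yk^2\omega/4-yk\ge yk^2\omega/8$ unexposed copies. The cells of $\mathcal Y'$ miss all of them with probability at most
$$\exp\left(-\frac{t_0k}4\cdot\frac{yk\omega}{8n}\right)\le e^{-ALy/6400}.$$
Both failure probabilities are at most $e^{-30Ly}$. ∎

**Lemma 12.** *With probability $1-\mathcal O(e^{-L})$, the bundles have the following property. For all $w$-accurate reports, every copying order, and every resulting output, we can declare at most $3ne^{-4L}$ core papers exceptional so that:*

1. *any two non-exceptional core papers whose values differ by at least $\Gamma$ are ordered correctly;*
2. *all but at most $4ne^{-3L}$ non-core bundles are good, meaning that they contain a core paper from every strip and no exceptional paper.*

*Proof.* Put $y_0=ne^{-6L}$. We first establish three properties of the bundles, each with failure probability $\mathcal O(e^{-L})$.

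First, call a core bundle *spoiled* if it contains the first paper of a trail along core bundles with length at least $10L$ and rise at most $0$. By Lemma 10 with $T=2gw$, the expected number of such trails is at most
$$\sum_{g\ge10L}n\left(\frac{8ek^2wt_0}{n}\right)^g\le2ne^{-10L}.$$
By Markov's inequality, we may assume that there are at most $ne^{-8L}$ of them. Then at most $kne^{-8L}\le y_0/4$ bundles are spoiled.

Second, we may assume the following expansion property. For every strip $I$ and every set $\mathcal Y$ of $y$ core bundles with $y_0\le y\le t_0/2$, more than $y/2$ other core bundles share a paper of $I$ with a bundle of $\mathcal Y$. If this fails, deleting $\mathcal Y$ and $\lfloor y/2\rfloor$ further bundles from the core leaves a set $\mathcal Y'$ as in Lemma 11. The number of choices for the two sets is at most $\binom{t_0}y^2\le(en/y)^{2y}\le e^{14Ly}$. A union bound over strips and sizes gives failure probability at most $2k\sum_{y\ge1}e^{-16Ly}$.

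Third, by Lemma 11 with $y=1$ and Markov's inequality, we may assume that at most $ne^{-3L}$ non-core bundles lack a core paper from some strip.

Now fix the reports, the copying order, and the output. Let $u$ and $v$ lie in an unspoiled core bundle, with $x_u-x_v>\omega$. We claim that $u\succ v$ is accepted. Otherwise, some path of relations reported in core bundles leads from $v$ down to $u$. A shortest such path has distinct papers, and its consecutive relations come from different reports. Read from $u$, it is a trail of negative rise, so its length is below $10L$. This gives $x_u-x_v\le10Lw\le\omega$, a contradiction.

Fix a strip index $j$. Call a paper *low* if its strip index is at most $j$, and *high* if it is at least $j+4\ell+2$. Cut the output into a top part and a bottom part. Let $\mathcal H$ be the set of unspoiled core bundles that contain a high paper of the bottom part. Let $\mathcal L$ be the set of those that contain a low paper of the top part. We show that one of these sets has size less than $y_0$.

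Suppose not. Enlarge $\mathcal H$ in $\ell$ steps, using the strips $j+4\ell,j+4\ell-2,\dots,j+2\ell+2$ in turn. At each step, add the unspoiled core bundles that share a paper of the current strip with the current family. By the claim and induction, the shared paper has an accepted loss to a paper of the bottom part, so it is itself in the bottom part.

As long as the family has at most $t_0/2$ members, each step multiplies its size by at least $5/4$. Since $y_0(5/4)^\ell\ge n$, more than half of the core bundles are unspoiled and contain a bottom paper with strip index at least $j+2\ell+2$. Starting from $\mathcal L$ and moving upward, we find likewise that more than half contain a top paper with strip index at most $j+2\ell$. Some bundle has both properties, and this contradicts the claim.

Now take the largest bottom part for which $|\mathcal H|<y_0$. If the top part is empty, so is $\mathcal L$. Otherwise, moving the cut up by one paper makes $|\mathcal H|\ge y_0$. That paper is high, so the move does not change $\mathcal L$. In both cases $|\mathcal L|<y_0$.

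For every $j$, declare exceptional all papers in the bundles of $\mathcal H\cup\mathcal L$ for this cut. Do the same for the spoiled bundles. This gives at most $3k^2y_0\le3ne^{-4L}$ papers, which lie in at most $3ne^{-3L}$ bundles. Part 2 follows. For part 1, let $j$ be the strip index of the worse paper. The better paper is then high, and the cut for $j$ separates the two correctly. ∎

*Proof of Theorem 8.* Since $L=\ln n$, Lemma 12 leaves no exceptional paper, and every non-core bundle is good. Let $t^*=\lceil2nL/k\rceil\le n$. All papers are born in the first $t^*$ bundles, except with probability $n(1-t^*/n)^k\le1/n$.

There are at most $(3enL/(kg))^g$ decreasing sequences of $g$ indices in $\{1,\dots,t^*\}$. Apply Lemma 10 with $T=g^2/(250kL)$. The expected number of trails along these sequences with rise at most $T-2gw$ is at most $n(12e^2/250)^g\le ne^{-g}$. Summing over $g\ge2L$, we may assume that every trail along such a sequence has
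$$\text{rise}\ \ge\ \frac{g^2}{250kL}-2gw.\tag{2}$$
For $g<2L$ this is automatic, since the rise is at least $-gw$ and $w\ge1/k$.

For a core paper $u$, put $\alpha(u)=x_u$. For any other paper $u$, let $\alpha(u)$ be the largest value of a core paper $c$ such that $u\succ c$ is accepted in the bundle where $u$ is born, or $0$ if there is none. Let $\mu$ be the minimum of $x_u$ and the numbers $\alpha(a)$, where $a$ ranges over the papers that beat $u$ in this bundle and were born in earlier bundles. We claim that
$$\alpha(u)\ge\mu-2\Gamma.\tag{3}$$

This is trivial if $\mu\le2\Gamma$. Otherwise, the bundle contains a core paper $c$ with value in $[\mu-2\Gamma,\mu-\Gamma]$, and $u$ beats $c$. Suppose that $u\succ c$ is rejected. By Lemma 2, relations from earlier reports put $c$ above a paper $a$ that equals or beats $u$. This paper was born in an earlier bundle, so $\alpha(a)\ge\mu$. Then the output has $c$ above a core paper of value at least $x_c+\Gamma$, contrary to Lemma 12. This proves (3).

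Apply (3) repeatedly, each time moving to a paper $a$ that attains the minimum. Stop at a core paper, or when the minimum is the value of the current paper. This gives a trail $u=u_0,\dots,u_g$, possibly with $g=0$, along decreasing indices, with $\alpha(u)\ge x_{u_g}-2(g+1)\Gamma$. By (2) and $w\le\Gamma$,
$$\alpha(u)\ge x_u-2\Gamma-\left(4g\Gamma-\frac{g^2}{250kL}\right)\ge x_u-2\Gamma-1000kL\Gamma^2.$$

Finally, let $x_u-x_v\ge5\Gamma+1000kL\Gamma^2$. Then $u$ is equal to or above a core paper of value at least $x_v+3\Gamma$. Also, $v$ is equal to or below a core paper of value at most $x_v+2\Gamma$. Indeed, if $v$ is not a core paper, it loses at birth to a core paper with value in $[x_v+\Gamma,x_v+2\Gamma]$, and this loss is accepted. Lemma 12 now puts $u$ above $v$. The required gap is $\mathcal O(kw^2L^5)$. ∎

*Proof of Theorem 9.* Apply Lemma 12 with $L=\ln k$. Call a paper *regular* if it is a non-exceptional core paper or is born in a good bundle. All but $\mathcal O(n/k^2)$ papers are regular.

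Let $u$ be born in a good bundle, and let $c$ be a core paper of this bundle with $x_c\le x_u-2\Gamma$. The seniority order considers the relations between $u$ and the core papers of this bundle before any other relation involving $u$. So if $u\succ c$ is rejected, there is an accepted path from $c$ to $u$ whose last relation is $c'\succ u$, for a core paper $c'$ of the same bundle. Then $x_{c'}\ge x_u-w\ge x_c+\Gamma$, while $c$ is above $c'$ in the output. This contradicts Lemma 12, so $u\succ c$ is accepted. Symmetrically, $c\succ u$ is accepted if $x_c\ge x_u+2\Gamma$.

Now let $u$ and $v$ be regular, with $x_u-x_v\ge7\Gamma$. Since good bundles have core papers in every strip, $u$ is equal to or above a non-exceptional core paper of value at least $x_u-3\Gamma$. Likewise, $v$ is equal to or below one of value at most $x_v+3\Gamma$. These two core papers are ordered correctly, and hence so are $u$ and $v$. Including the failure probability of Lemma 12, the expected error is $\mathcal O(\Gamma+1/k)=\mathcal O(w\log^2k)$. ∎

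Theorem 8 also shows that the noise level $50\%$ in Corollary 4 is a threshold whenever $k/\log^7n\to\infty$.

**Corollary 13.** *For Mallows graders at any fixed noise level below $50\%$, the expected error of RSD with a sweep is $\mathcal O((\log^7n)/k)$.*

*Proof.* Here $\varphi$ is bounded away from $1$. In a Mallows ranking, the number of better papers below a given paper is a truncated geometric variable, so it is at least $j$ with probability at most $\varphi^j$. The same holds for the number of worse papers above it.

Suppose that a pair is misordered and that $2j$ papers of the bundle lie between its members in value. Then one of these two numbers is at least $j$ for a member of the pair. For a suitable $j=\mathcal O(\log n)$, this happens in no bundle, with probability $1-\mathcal O(1/n)$.

Expose cells one at a time, as in the first step of Lemma 11. For a suitable $w=\mathcal O((\log n)/k)$, the Chernoff bound shows that every bundle has at least $2j$ papers among every $\lfloor wn\rfloor$ consecutive ones, with probability $1-\mathcal O(1/n)$. We may assume that $w\le1$, since the statement is otherwise trivial. All reports are then $w$-accurate, and Theorem 8 applies. ∎

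## 5 Discussion

The two copying orders differ in whom a new paper is compared with first. A top-down sweep accepts all of its losses before looking at any of its wins. The paper thus inherits the worst misplacement among the papers ranked above it, and passes it on. The seniority order first compares it with the oldest papers, so misplacements are not handed down through many generations. The change requires no knowledge of $w$. Theorem 9 repairs RSD for accurate graders; we do not claim that the repaired rule beats Borda.

Our results are asymptotic, and the constants are large. At noise level $50\%$, the experiments in [6] show RSD recovering $70.2\%$ of the pairs for $k=5$ and $74.0\%$ for $k=8$. Corollary 4 shows that, for a sweep, such an improvement cannot continue, since the percentage tends to $50$. It does not locate the turning point, and we do not know which copying order those experiments used.

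The bound in Theorem 8 is informative only when $k$ is at least polylogarithmic in $n$. Theorems 3 and 9 have no such restriction, and it would be interesting to prove an upper bound of order $kw^2$ for sweeps that is independent of $n$. We have also not analyzed a uniformly random copying order, or the seniority order in the presence of careless graders. Finally, our proofs use random bundles. We leave open whether sweeps also collapse on the order-revealing bundle graphs of [6], on which RSD makes no error under perfect grading.
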